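# The Maximum Principle with an Explicit Adjoint Function for Monotone Infinite Horizon Problems with Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted infinite horizon optimal control problems in which the velocity is nonnegative, has a nonnegative Jacobian along admissible trajectories, and obeys the standard growth bound. The utility is the sum of a logarithmic-type function of the state and a function of the control. For control-affine problems of this kind with a strictly positive admissible initial velocity, Aseev, Kryazhimskii and Tarasyev proved a normal maximum principle with some nonnegative adjoint function. We show that under their hypotheses, for every positive discount rate, this function is unique, is given by the Cauchy-type integral formula, and satisfies both standard transversality conditions. Neither the affine structure nor convexity is needed. Without the positive initial velocity the principle remains normal, and the formula holds for every coordinate that can be increased at the current point of the optimal trajectory. The formula can fail when the logarithm is replaced by any power $x^\alpha/\alpha$, $\alpha\ne0$.

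## 1. Statement of the problem

This paper deals with the following problem $(P)$:

$$\dot x=f(x,u),\qquad u\in U,\qquad x(0)=x_0; \tag{1}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}\,[\ell(x)+g(u)]\,dt\to\max. \tag{2}$$

Here $x\in R^n$, $x_0>0$ and $\rho>0$. Inequalities between vectors or matrices are componentwise, a superscript $*$ denotes transposition, and $C$ denotes various positive constants. The set $U\subset R^m$ is nonempty, bounded and Borel. The function $g:U\to R$ is Borel and bounded above, so that $g(u)=\ln(1-u)$ on $[0,1)$ is allowed. Put $X=\{x:x\ge x_0\}$. For some open set $O\supset X$, the functions $f$ and $f_x$ are continuous on $O\times\overline U$, and $\ell\in C^1(O)$. We assume $\ell_x\ge0$ on $X$.

A control is admissible if it is measurable, takes values in $U$, and makes $e^{-\rho t}g(u(t))$ integrable. Together with its trajectory it forms an admissible pair. We use the following hypotheses, the first four with the labels they have in [5].

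**(H1)** $f(x,u)\ge0$ on $X\times U$.

**(H2)** $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$ on $X\times U$.

**(H3)** $f(x_0,u_0)>0$ for some $u_0\in U$.

**(H4)** $f_x(x(t),u(t))\ge0$ almost everywhere along every admissible pair.

**(L)** For some $\gamma>0$ we have $x^i\ell_{x^i}(x)\ge\gamma$, $i=1,\dots,n$, and $\ell(x)\le C\ln(2+\|x\|)$ on $X$.

Under (H1) and (H2), trajectories starting in $X$ are nondecreasing, exist for all $t\ge0$ and grow at most exponentially. Hence $J$ takes values in $(-\infty,+\infty]$, and it is finite under (L). An admissible pair $u_*,x_*$ is optimal if it maximizes $J$ and its value is finite.

Aseev, Kryazhimskii and Tarasyev [5] treated the case where $f$ is affine in $u$, $U$ is convex and compact, $g$ is concave and continuous, and $\ell=\sum\gamma_i\ln x^i$ with $\gamma_i>0$. Under (H1)–(H4), their Theorem 2 gives the maximum principle in normal form, with a nonnegative adjoint function $\psi$ and a Hamiltonian that vanishes at infinity. It does not identify $\psi$. The transversality conditions

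$$\lim_{t\to\infty}\psi(t)=0,\qquad \lim_{t\to\infty}\langle\psi(t),x_*(t)\rangle=0 \tag{3}$$

are derived there when all entries of $\dot x_*$, respectively of $f_x(x_*,u_*)$, are bounded away from zero. In general problems such conditions are not necessary [9].

Later work followed two lines. In the first, the monotone theorem was extended to general increasing utilities without (H1), normality being obtained from a condition of type (H3); see [3], [4, Theorem 10.1] and the survey [2]. Khlopin [12] weakened the assumptions needed for nonnegativity, allowed cone orders, and gave estimates for $\psi$.

The second line concerns the Cauchy-type formula $\psi=\pi$ of Aseev and Kryazhimskii, where

$$\pi(t)=\int_t^\infty\Phi(s,t)^*q(s)\,ds,\qquad q(s)=e^{-\rho s}\ell_x(x_*(s)), \tag{4}$$

and $\Phi(s,t)$ is the transition matrix of $\dot\xi=A(s)\xi$, with $A(s)=f_x(x_*(s),u_*(s))$. The formula was proved for a dominating discount in [3], [4]. Weaker sufficient conditions concern the payoff of the fixed control $u_*$ as a function of the initial state (see also [1]). Aseev and Veliov [6] require an integrable Lipschitz-type bound for its integrand. Khlopin [12], [13] requires the gradients of its finite horizon truncations to converge as the horizon grows and the initial state tends to $x_0$.

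A different route to transversality scales the optimal path down [11], [7]. Such scaled paths need not be admissible in $(P)$.

Our main result, Theorem 1, shows that under (H1)–(H4) and (L) the formula $\psi=\pi$ and both conditions (3) require no further assumption. It also gives normality without (H3). The closing example belongs to the class of [5] and violates the sufficient conditions for the formula just listed. Theorem 2 gives normality without (H3) for any nondecreasing $\ell$, provided (H1) and (H2) hold and $f_x\ge0$ on all of $X\times U$. Theorem 3 shows that the formula can fail for every power utility. All our results use (H1), so they do not contain the theorems of [3], [4], [12] that dispense with it.

The method is a direct variation. We shorten an initial part of the optimal process, which leaves a deficit in the state. At a late time $T$ we make up the deficit by briefly applying, in the main, an average of the controls used before $T$. Under (L), the cost of this repair tends to zero along a sequence of times $T$.

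Varying time in order to evaluate the Hamiltonian is an idea of Michel [14]. The selection of $T$ by a divergent integral is related to Montrucchio's criterion for the absence of asset price bubbles [15]; see [10] for continuous time.

## 2. Construction of variations and auxiliary results

In this section (H1), (H2) and (H4) hold, and $u_*,x_*$ is an optimal pair. Condition (L) is used only where stated. Adding a constant to $g$ affects none of our theorems, so we assume in the proofs that $\sup g=0$.

For $\xi\in X$, let $P_T(\xi)$ be the value of (2) for the initial state $\xi$ and the control $u_*(T+\cdot)$. Since $\ell\ge\ell(x_0)$ on $X$, Fatou's lemma shows that $P_T$ is lower semicontinuous. Put

$$V(t)=P_t(x_*(t)),\qquad h(t)=\rho V(t)-\ell(x_*(t)).$$

Then $V(0)$ is the optimal value, and almost everywhere

$$\dot V=\rho V-\ell(x_*)-g(u_*)=h-g(u_*). \tag{5}$$

Let $D$ be the closure of the set of points visited by admissible trajectories. One may switch to a constant control at any moment, so (H4) and continuity give $f_x\ge0$ on $D\times U$. By continuous dependence, trajectories starting in $D$ stay in $D$. Since $A\ge0$, we have $\Phi(s,t)\ge0$ for $s\ge t$, and (4) defines $\pi(t)\in[0,\infty]^n$. In scalar products we put $0\cdot\infty=0$.

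For each $u\in U$ the function $t\mapsto f(x_*(t),u)$ is nondecreasing, because its derivative is $f_x(x_*,u)\dot x_*\ge0$. Call an index $i$ *active at $t$* if $f^i(x_*(t),u)>0$ for some $u\in U$. An active index remains active. Let $I$ be the set of indices that are active at some time. If $i\notin I$, then $x_*^i\equiv x_0^i$. Under (H3), every index is active at every time.

A *mixture* is a finite convex combination

$$(\bar f,\bar g)=\sum_j\lambda_j\,(f(\cdot,u_j),g(u_j)),\qquad u_j\in U.$$

We write $S_\tau$ for the flow of $\bar f$.

**Lemma 1.** *(a) Let $u,x$ be an admissible pair, let $(\bar f,\bar g)$ be a mixture, and let $\theta,\tau,T\ge0$. Put $\xi=x(\theta)$. Then $S_\tau\xi\in D$ and*

$$V(0)\ge\int_0^\theta e^{-\rho t}[\ell(x)+g(u)]\,dt+e^{-\rho\theta}\Big(\int_0^\tau e^{-\rho s}[\ell(S_s\xi)+\bar g]\,ds+e^{-\rho\tau}P_T(S_\tau\xi)\Big). \tag{6}$$

*(b) Let $y:[0,a_0]\to D$ be a $C^1$ curve with $y(0)=x_*(T)$ and $y'\ge0$. Then $P_T(y(a))\ge V(T)$, and*

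$$\liminf_{a\downarrow0}\frac{P_T(y(a))-V(T)}{a}\ge e^{\rho T}\langle\pi(T),y'(0)\rangle. \tag{7}$$

**Proof.** (a) Use $u$ up to time $\theta$. Divide $[\theta,\theta+\tau]$ into equal parts, and apply $u_j$ on the fraction $\lambda_j$ of each part. Then continue with $u_*(T+\cdot)$. This control is admissible, so its value is at most $V(0)$.

As the partition is refined, standard averaging shows that the middle part of the trajectory converges uniformly to $S_s\xi$. Its payoff converges to the corresponding term of (6). The assertion follows because $D$ is closed and $P_T$ is lower semicontinuous.

(b) Let $z(s,a)$ be the trajectory from $y(a)$ under the control $u_*(T+s)$. It stays in $D$. Thus $\partial z/\partial a$ solves a linear system with a nonnegative matrix and a nonnegative initial value, and is nonnegative. Hence the quotients

$$[\ell(z(s,a))-\ell(z(s,0))]/a$$

are nonnegative. As $a\downarrow0$ they converge to $\langle\ell_x(x_*(T+s)),\Phi(T+s,T)y'(0)\rangle$. Multiply by $e^{-\rho s}$, integrate, and apply Fatou's lemma. ∎

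**Lemma 2.** *For all $t\ge0$ and $u\in U$,*

$$\langle\pi(t),f(x_*(t),u)\rangle\le e^{-\rho t}[h(t)-g(u)]. \tag{8}$$

*In particular, $\pi^i(t)<\infty$ if $i$ is active at $t$.*

**Proof.** Apply (6) to the optimal pair, with $\theta=T=t$ and the mixture consisting of $u$ alone. For $y(\tau)=S_\tau x_*(t)$ this gives

$$e^{-\rho\tau}[P_t(y(\tau))-V(t)]\le\int_0^\tau e^{-\rho s}[\rho V(t)-\ell(y(s))-g(u)]\,ds.$$

By (H1), $y'\ge0$. Divide by $\tau$, let $\tau\downarrow0$, and use (7). ∎

The left side of (8) is nonnegative and $\sup g=0$. Together with (5) this yields

$$h\ge0,\qquad\int_0^T\big(h(t)+|g(u_*(t))|\big)\,dt=V(T)-V(0). \tag{9}$$

The next lemma supplies the control used for the repair.

**Lemma 3.** *There are $T_0\ge1$ and $M\ge1$ such that the positive continuous function*

$$k(T)=(n+1)\big[T(h(T)+M)+V(T)-V(0)\big],\qquad T\ge T_0,$$

*has the following properties.*

*(a) For each $T\ge T_0$, all $i\in I$ are active at $T$, and there is a mixture with*

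$$(n+1)T\,\bar f^i(x_*(T))\ge x_*^i(T)\quad(i\in I),\qquad (n+1)T\,[h(T)-\bar g]\le k(T). \tag{10}$$

*(b) Let $T\ge T_0$ and $p\in R^n$. Suppose that $p^i\ge0$ for $i\in I$, and that $\langle p,f(x_*(T),u)\rangle\le e^{-\rho T}[h(T)-g(u)]$ for all $u\in U$. Then*

$$\sum_{i\in I}p^ix_*^i(T)\le e^{-\rho T}k(T).$$

*(c) If (L) holds, then $k(T)\le CT^2$, and every nonnegative integrable function $\phi$ on $[T_0,\infty)$ satisfies*

$$\liminf_{T\to\infty}k(T)\phi(T)=0. \tag{11}$$

**Proof.** (a) For $i\in I$ choose $u_i\in U$ with $f^i(x_*(t),u_i)>0$ for some $t$. For $i\notin I$ choose $u_i$ arbitrarily. Put $M=1+\max_i|g(u_i)|$. By monotonicity in $t$, there is $T_0\ge1$ such that

$$Tf^i(x_*(T),u_i)\ge x_0^i\qquad(i\in I,\ T\ge T_0).$$

The mean value of an integrable vector function lies in the convex hull of its range. Apply this to $s\mapsto(f(x_*(T),u_*(s)),g(u_*(s)))$ on $[0,T]$. We obtain a mixture $(\hat f,\hat g)$ for which

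$$T\hat f(x_*(T))=\int_0^Tf(x_*(T),u_*(s))\,ds\ge\int_0^Tf(x_*(s),u_*(s))\,ds=x_*(T)-x_0.$$

By (9) it also satisfies $-T\hat g\le V(T)-V(0)$. Combining this mixture and $u_1,\dots,u_n$ with equal weights $1/(n+1)$ gives (10).

(b) Average the assumed inequality over the mixture in (a). Then use (10) and the equality $\bar f^i(x_*(T))=0$ for $i\notin I$.

(c) By (H2) and (L), $\ell(x_0)\le\ell(x_*(t))\le C(1+t)$. Hence $V(t)$ and $h(t)$ are at most $C(1+t)$, and $k(T)\le CT^2$.

Moreover, (9) gives $\int_0^{2T}h\,dt\le CT$, and therefore $\int_T^{2T}k\,dt\le CT^2$. By the Cauchy–Schwarz inequality,

$$\int_T^{2T}\frac{dt}{k(t)}\ge T^2\Big(\int_T^{2T}k(t)\,dt\Big)^{-1}\ge\frac1C\qquad(T\ge T_0).$$

Thus $1/k$ is not integrable at infinity, which implies (11). ∎

We can now prove that (8) is an equality for the optimal control. This is the central step.

**Lemma 4.** *If (L) holds, then for almost all $t\ge0$*

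$$\langle\pi(t),\dot x_*(t)\rangle=e^{-\rho t}[h(t)-g(u_*(t))]. \tag{12}$$

**Proof.** Fix $b>0$ and put $B=\int_0^b\langle\pi,\dot x_*\rangle\,dt$. By (5) and (8), $B$ is finite, and it suffices to prove

$$\int_0^be^{-\rho s}\dot V(s)\,ds\le B. \tag{13}$$

*Step 1: shortening the process.* For $0\le a\le1/2$, let $v_a=1-a$ on $[0,b]$ and $v_a=1$ on $(b,\infty)$. Define

$$\theta_a(s)=\int_0^sv_a(t)\,dt,\qquad \dot x_a=v_af(x_a,u_*),\quad x_a(0)=x_0.$$

For $a=0$ this is the optimal trajectory. The pair $u_*\circ\theta_a^{-1}$, $x_a\circ\theta_a^{-1}$ is admissible, so $x_a(s)\in D$. The derivative $d_a=-\partial x_a/\partial a$ is continuous in $a$ and solves

$$\dot d_a=v_af_x(x_a,u_*)d_a+\mathbf 1_{[0,b]}f(x_a,u_*),\qquad d_a(0)=0.$$

Hence $d_a\ge0$ and $x_0\le x_a(s)\le x_*(s)$. In particular, for $i\notin I$ we have $x_a^i\equiv x_0^i$ and $d_a^i\equiv0$. Also,

$$d_0(s)=\int_0^{\min(s,b)}\Phi(s,t)\dot x_*(t)\,dt.$$

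By Tonelli's theorem, the nonnegative function $\phi(s)=\langle q(s),d_0(s)\rangle$ satisfies

$$\int_0^\infty\phi(s)\,ds=B. \tag{14}$$

*Step 2: repairing the deficit.* Fix $T\ge\max(b,T_0)$, take the mixture from (10), and choose

$$c>(n+1)T\gamma^{-1}e^{\rho T}\phi(T). \tag{15}$$

By (L), $d_0^i(T)/x_*^i(T)\le\gamma^{-1}e^{\rho T}\phi(T)$. So (10) gives $c\bar f^i(x_*(T))>d_0^i(T)$ for $i\in I$. It follows that, for all small $a$,

$$c\bar f(x_a(T))-d_a(T)\ge0.$$

For $i\in I$ this holds by continuity. For $i\notin I$ it holds by (H1), since $d_a^i=0$.

The curve $y(a)=S_{ca}(x_a(T))$ lies in $D$ by Lemma 1(a). The Jacobian $S_\tau'$ of the flow satisfies $\bar f(S_\tau\xi)=S'_\tau(\xi)\bar f(\xi)$. It is nonnegative at $\xi=x_a(T)$, because $\bar f_x\ge0$ on $D$. Therefore

$$y'(a)=S_{ca}'(x_a(T))\,\big[c\bar f(x_a(T))-d_a(T)\big]\ge0.$$

Lemma 1(b) now gives $P_T(y(a))\ge V(T)$ for small $a$.

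*Step 3: comparing the payoffs.* By (5) and integration by parts,

$$\int_0^Te^{-\rho\theta_a}v_a[\ell(x_*)+g(u_*)]\,ds=V(0)-e^{-\rho\theta_a(T)}V(T)+a\int_0^be^{-\rho\theta_a}\dot V\,ds.$$

Apply (6) to the pair from Step 1, with $\theta=\theta_a(T)$ and $\tau=ca$. Using Step 2 and the last identity, we find

$$\begin{aligned}0\ge{}&a\int_0^be^{-\rho\theta_a}\dot V\,ds+\int_0^Te^{-\rho\theta_a}v_a[\ell(x_a)-\ell(x_*)]\,ds\\&+e^{-\rho\theta_a(T)}\int_0^{ca}e^{-\rho s}[\ell(S_sx_a(T))+\bar g-\rho V(T)]\,ds.\end{aligned}$$

All these integrals are over bounded intervals. Dividing by $a$ and letting $a\downarrow0$ gives

$$\int_0^be^{-\rho s}\dot V\,ds\le\int_0^T\phi(s)\,ds+ce^{-\rho T}[h(T)-\bar g].$$

Let $c$ decrease to the bound in (15). By (10) and (14),

$$\int_0^be^{-\rho s}\dot V\,ds\le B+\gamma^{-1}k(T)\phi(T).$$

The function $\phi$ is integrable and does not depend on $T$. Hence (11) yields (13). ∎

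## 3. The main result

We write the Hamilton–Pontryagin function and the Hamiltonian in normal form:

$$\mathcal H(x,t,u,\psi)=\langle\psi,f(x,u)\rangle+e^{-\rho t}[\ell(x)+g(u)],\qquad H(x,t,\psi)=\sup_{u\in U}\mathcal H(x,t,u,\psi).$$

**Theorem 1 (maximum principle).** *Let (H1), (H2), (H4) and (L) hold, and let $u_*,x_*$ be an optimal pair in $(P)$. There is a locally absolutely continuous function $\psi:[0,\infty)\to R^n$ with the following properties.*

*1) It solves the adjoint system $\dot\psi=-A(t)^*\psi-q(t)$.*

*2) For almost all $t\ge0$,*

$$\mathcal H(x_*(t),t,u_*(t),\psi(t))=H(x_*(t),t,\psi(t)).$$

*3) For all $t\ge0$,*

$$H(x_*(t),t,\psi(t))=\rho\int_t^\infty e^{-\rho s}[\ell(x_*(s))+g(u_*(s))]\,ds.$$

*4) If $i$ is active at $t$, then the $i$-th coordinate of the integral (4) converges, and $\psi^i(t)=\pi^i(t)>0$.*

*5) For all sufficiently large $t$,*

$$0\le\sum_{i\in I}\psi^i(t)x_*^i(t)\le Ct^2e^{-\rho t}.$$

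*Suppose in addition that every index is active at some time, as is the case under (H3). Then $\psi=\pi$ on $[0,\infty)$, both conditions (3) hold, and $\pi$ is the only nonnegative function satisfying 1) and 3).*

**Remark 1.** In the setting of [5], conditions 1) and 2) imply $dH/dt=\partial\mathcal H/\partial t$. Condition 3) is then equivalent to the vanishing of $H$ at infinity. Thus Theorem 1 contains Theorem 2 of [5], and it shows that the adjoint function of that theorem is necessarily $\pi$.

**Proof.** Every solution of the adjoint system satisfies

$$\psi(t)=\Phi(T,t)^*\psi(T)+\int_t^T\Phi(s,t)^*q(s)\,ds\qquad(t,T\ge0). \tag{16}$$

Let $e_1,\dots,e_n$ be the standard basis. Let $E$ be the linear span of all vectors $\Phi(0,t)e_i$ such that $i$ is active at $t$. By Lemma 2, the integral

$$\Lambda(\xi)=\int_0^\infty\langle q(s),\Phi(s,0)\xi\rangle\,ds$$

converges absolutely for each of these vectors. It therefore defines a linear functional on $E$. Let $\psi$ be the solution of the adjoint system whose initial value $\psi(0)\in E$ represents $\Lambda$. If $i$ is active at $t$, then (16) with $T=0$ gives

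$$\psi^i(t)=\Lambda(\Phi(0,t)e_i)-\int_0^t\langle q(s),\Phi(s,t)e_i\rangle\,ds=\pi^i(t).$$

This number is positive because $q>0$. So 1) and 4) hold.

Only active coordinates of $f(x_*(t),u)$ can be nonzero. Hence (8) and (12) remain true with $\psi$ in place of $\pi$. They state that

$$\mathcal H(x_*(t),t,u,\psi(t))\le\rho e^{-\rho t}V(t)\qquad(t\ge0,\ u\in U), \tag{17}$$

with equality at $u=u_*(t)$ for almost all $t$. This proves 2), and it proves 3) for almost all $t$. The functions $t\mapsto e^{\rho t}\mathcal H(x_*(t),t,u,\psi(t))$, $u\in U$, are equicontinuous on bounded intervals. Their supremum is thus continuous, and 3) holds for all $t$. Property 5) follows from Lemma 3(b),(c).

Now let $I=\{1,\dots,n\}$. Then $\psi(T_0)=\pi(T_0)$, and (16) gives $\psi=\pi$ everywhere. Since $x_*\ge x_0>0$, property 5) implies (3).

Finally, let $\tilde\psi\ge0$ satisfy 1) and 3). By (16), $\pi(0)\le\tilde\psi(0)$, so $\|\Phi(T,0)^*q(T)\|$ is integrable in $T$. By Lemma 3(b) and (L), we have $\tilde\psi(T)\le\gamma^{-1}k(T)q(T)$ for $T\ge T_0$. Consequently,

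$$0\le\Phi(T,0)^*\tilde\psi(T)\le\gamma^{-1}k(T)\,\Phi(T,0)^*q(T).$$

By (11), the right side tends to zero along a sequence $T\to\infty$. Then (16) gives $\tilde\psi(0)=\pi(0)$, and hence $\tilde\psi=\pi$. ∎

**Remark 2.** Without (H3), one cannot assert 4) for all coordinates, or even that $\psi\ge0$. Take $\dot x=\rho(x-1)$, $x_0=1$ and $\ell=\ln x$. Then $\pi\equiv\infty$, and every solution $(\psi(0)-t)e^{-\rho t}$ of the adjoint equation is eventually negative.

**Corollary 1.** *Let (H1)–(H4) and (L) hold. Suppose that an admissible pair, not assumed optimal, satisfies 1) and 3) with some $\psi\ge0$. Then $\psi=\pi$, and 5) and (3) hold.*

**Proof.** Optimality entered Lemma 3 only through the inequality $h\ge0$, which now follows from 3) and $\psi\ge0$. That lemma gives 5), and hence (3). The last paragraph of the proof of Theorem 1 gives $\psi=\pi$. ∎

Thus the lower bounds (33) and (34) of [5] can be deleted from its Corollaries 1 and 2. The bound (34) can also be deleted from its sufficiency results, Theorem 3 and Corollary 4, where it serves only to obtain the second condition in (3).

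Part of Theorem 1 survives for an arbitrary nondecreasing $\ell$.

**Theorem 2.** *Let (H1) and (H2) hold, let $f_x\ge0$ on $X\times U$, and let $u_*,x_*$ be optimal. Then there is a function $\psi$ satisfying 1)–3) such that $\psi^i(t)\ge0$ whenever $i$ is active at $t$, and for all large $t$*

$$\sum_{i\in I}\psi^i(t)x_*^i(t)\le Cte^{-\rho t}(1+|V(t)|).$$

**Proof.** The argument of Lemma 1(b), applied to segments, shows that $P_T$ is nondecreasing on $X$. For $T\ge T_0$, consider the following problem on $[0,T]$ with controls $(u,v)\in U\times[1/2,3/2]$:

$$\dot x=vf(x,u),\quad\dot\theta=v,\quad x(0)=x_0,\quad\theta(0)=0,\quad x^i(T)\ge x_*^i(T)\ \ (i\in I),$$

$$\int_0^Tve^{-\rho\theta}[\ell(x)+g(u)]\,ds+e^{-\rho\theta(T)}V(T)\to\max.$$

Every feasible process has $x(T)\ge x_*(T)$, and hence $P_T(x(T))\ge V(T)$. Passing to the time $\theta$ and continuing with $u_*(T+\cdot)$ shows that its value is at most $V(0)$. So $(u_*,1)$ is optimal.

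We apply the finite horizon maximum principle [8, Theorem 22.26]. It requires measurability in the control and a local Lipschitz constant in the state that is integrable along the optimal control. Here that constant is $C(1+|g(u_*(s))|)$. We obtain $\lambda\in\{0,1\}$ and adjoint functions $\psi_T,\varphi$ for $x,\theta$, not all zero, such that

$$\dot\psi_T=-A^*\psi_T-\lambda q,\qquad\psi_T^i(T)\ge0\ \ (i\in I),\qquad\psi_T^i(T)=0\ \ (i\notin I),$$

$$\dot\varphi=\lambda\rho e^{-\rho s}[\ell(x_*)+g(u_*)],\qquad\varphi(T)=-\lambda\rho e^{-\rho T}V(T).$$

Thus $\psi_T\ge0$ and $\varphi=-\lambda\rho e^{-\rho s}V$. The maximum condition says that, for almost all $s$, the pair $(u_*(s),1)$ maximizes

$$v\,\big[\langle\psi_T(s),f(x_*(s),u)\rangle-\lambda e^{-\rho s}(h(s)-g(u))\big].$$

Since $v=1$ is an interior point, the bracket vanishes at $u_*(s)$ almost everywhere. It is therefore nonpositive for all $u$ and, by continuity, for all $s$. If $\lambda=0$, this inequality at $s=T$ forces $\psi_T(T)=0$, and all multipliers vanish. Hence $\lambda=1$.

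The same inequality bounds $\psi_T^i(t)$ independently of $T$ whenever $i$ is active at $t$. Finitely many of the vectors $\Phi(0,t)e_i$ span the space $E$ defined above. So by (16), the orthogonal projections of $\psi_T(0)$ onto $E$ are bounded for large $T$.

Take their limit along a sequence $T\to\infty$ as the initial value of a solution $\psi$ of the adjoint system. Along this sequence, $\psi_T^i(t)\to\psi^i(t)$ whenever $i$ is active at $t$. This gives the sign condition and (17), with equality almost everywhere at $u_*$. Properties 2) and 3) follow as before. The estimate follows from Lemma 3(b), since $k(t)\le Ct(1+|V(t)|)$. ∎

The explicit formula, however, does not extend to any power utility.

**Theorem 3.** *For every $\alpha\ne0$ and $\rho>0$ there is a problem $(P)$ with $n=m=2$ such that:*

- *$U$ is a closed disc, $g=0$, and $\ell=\sum_i\gamma_i(x^i)^\alpha/\alpha$ with some $\gamma_i>0$;*
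- *$f$ is smooth and affine in $u$, (H1)–(H3) hold, and $f_x\ge0$ on $X\times U$;*
- *there is a unique optimal pair, and its integral (4) converges;*
- *the maximum condition with $\psi=\pi$ fails at almost every $t$.*

**Proof.** *Construction.* The function $r(s)=2s+\sqrt{1+s^2}$ is strictly increasing, and $r(0)=1$. Choose $\beta>\alpha$, of the same sign as $\alpha$, with $r(\beta)>0$. After rescaling time we may assume $\rho=r(\beta)$.

Let $U$ be the unit disc and $x_0=(1,1)$. Write $y=\ln x^1$ and $z=\ln x^2$, and put

$$w(y,u)=u^1\cos y+u^2\sin y,\qquad N(y,u)=\sqrt{1+\beta^2}-\beta w-w_y.$$

The map $u\mapsto(w,w_y)$ is a rotation. So $N\ge0$, with equality only when

$$(w,w_y)=(\beta,1)/\sqrt{1+\beta^2}. \tag{18}$$

For $s\in\{\alpha,\beta\}$ put $F_s=e^{sy}(\rho/s-2-w)$. Then $\partial_yF_\beta=e^{\beta y}N$ and $\partial_yF_\alpha\ge(\rho-r(\alpha))e^{\alpha y}$. Define

$$G(y,u)=F_\beta+F_\alpha-\kappa e^{\alpha y}(1/\alpha+N).$$

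Since $\rho>r(\alpha)$, for small $\kappa>0$ and all $y\ge0$ we have

$$0\le G_y-e^{\beta y}N\le Ce^{\alpha y},\qquad|G|+G_y\le Ce^{\beta y}. \tag{19}$$

Take a smooth function $\chi$, bounded above, with $0\le\chi'\le1$ and $\chi(s)=s$ for $s\le1$. Set

$$Y=\beta^{-1}\big(\alpha z+\chi(\beta y-\alpha z)\big).$$

The derivatives $Y_y$ and $Y_z$ are nonnegative and bounded. Moreover, $Y\ge0$ on $X$, $e^{\beta Y-\alpha z}\le C$, and $Y=y$ wherever $\beta y-\alpha z\le1$.

Choose $\mu>0$ with $2\beta+|\beta|<\alpha\mu<\rho$. This is possible for either sign of $\alpha$. Define

$$f^1=x^1(2+w(y,u)),\qquad f^2=x^2\big(\mu+\delta e^{-\alpha z}G(Y,u)\big).$$

On $X\times U$ we have $f^1_{x^1}=2+w+w_y>0$, $f^1_{x^2}=0$ and $f^2_{x^1}\ge0$. By (19), both $f^2/x^2$ and $f^2_{x^2}$ equal $\mu+O(\delta)$ uniformly. So the hypotheses on $f$ hold for small $\delta>0$. Decreasing $\delta$, we also obtain $2\beta+|\beta|\le\alpha\dot z\le\rho_1$ for some $\rho_1<\rho$. Hence every admissible trajectory satisfies

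$$\alpha y\le\beta y\le\alpha z\le\rho_1t. \tag{20}$$

*The optimal pair.* Take $\gamma_1=\delta\kappa$ and $\gamma_2=\rho-\alpha\mu$, and put

$$W=\delta\big(e^{\beta y}/\beta+e^{\alpha y}/\alpha\big)+e^{\alpha z}/\alpha.$$

Where $\beta y-\alpha z<1$, direct substitution gives

$$\rho W-\langle W_x,f\rangle=\ell+\delta\kappa e^{\alpha y}N. \tag{21}$$

By (20), $J$ converges and $e^{-\rho t}W(x(t))\to0$ for every admissible pair. Therefore

$$J=W(x_0)-\delta\kappa\int_0^\infty e^{-\rho t+\alpha y}N\,dt.$$

The feedback (18) thus generates the unique optimal pair.

*The integral (4).* Along this pair $N=0$, and also $N_y=0$ because $N\ge0$. Differentiating (21) in $x$ shows that every solution of $\dot\xi=A\xi$ satisfies

$$\frac{d}{ds}\big(e^{-\rho s}\langle W_x,\xi\rangle\big)=-\langle q,\xi\rangle. \tag{22}$$

Let $\eta=\xi^1/x_*^1$ and $\zeta=e^{\alpha z}\xi^2/x_*^2$ be the variations of $y$ and $e^{\alpha z}/\alpha$. Then

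$$\langle W_x,\xi\rangle=\delta(e^{\beta y}+e^{\alpha y})\eta+\zeta,\qquad\dot\eta=w_y\eta,\qquad\dot\zeta=\alpha\mu\zeta+\delta G_y\eta.$$

By (18), $\beta\dot y+w_y=\rho$, so $e^{-\rho s+\beta y}\eta$ is constant. Since $\alpha<\beta$ and $\dot y\ge1$, it follows that $e^{-\rho s+\alpha y}\eta\to0$. Then (19) and $\alpha\mu<\rho$ give $e^{-\rho s}\zeta\to0$. Integrating (22), we see that (4) converges and

$$\pi(t)=e^{-\rho t}\big(W_x-\delta e^{\beta y}e_1/x_*^1\big).$$

By (21),

$$\mathcal H(x_*(t),t,u,\pi(t))=e^{-\rho t}\big[\rho W-\delta\kappa e^{\alpha y}N-\delta e^{\beta y}(2+w)\big].$$

Move $u$ along the unit circle away from the point (18). Then $N$ changes only to second order, while $w$ changes to first order because $w_y\ne0$. Hence this point does not maximize $\mathcal H$. ∎

**Remark 3.** The growth condition in Theorem 1 cannot be relaxed by a logarithmic factor. Take $\alpha=1$ in Theorem 3 and pass to the coordinates $\tilde x^i=e^{x^i}$. The utility becomes $\sum\gamma_i\ln\tilde x^i$. The new field $\tilde f^i=\tilde x^if^i$ satisfies (H1), (H3), (H4) and $\|\tilde f\|\le C\|\tilde x\|\ln\|\tilde x\|$. Since $\langle\pi,f\rangle$ is invariant under changes of coordinates, $\pi$ still violates the maximum condition.

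We finish with a problem from the class of [5] that is not covered by the sufficient conditions for (4) quoted in Section 1.

**Example.** Let $\sigma$ be smooth, with $\sigma=0$ on $(-\infty,1]$, $\sigma=1/4$ on $[2,\infty)$, and $0\le\sigma'\le1/3$. Take

$$\dot x^1=u\in[0,1],\qquad\dot x^2=x^2\big[1-\sigma((2-x^1)x^2)\big],\qquad x_0=(1,1),$$

$$J=\int_0^\infty e^{-t/2}(\ln x^1+\ln x^2-u)\,dt\to\max.$$

Since $1-\sigma(s)-s\sigma'(s)>0$, conditions (H1)–(H4) and (L) hold. Integration by parts gives

$$J=1+\int_0^\infty e^{-t/2}\big(\ln x^1-x^1/2+\ln x^2\big)\,dt.$$

Every trajectory satisfies $x^1\le1+t$ and $x^2\le e^t$. Because $(1-t)e^t\le1$, the control $u_*=\mathbf 1_{[0,1]}$ produces $x_*=(\min(1+t,2),e^t)$. This trajectory maximizes the last integrand pointwise, so it is optimal. Theorem 1 gives

$$\psi^1(t)=\int_t^\infty\frac{e^{-s/2}}{x_*^1(s)}\,ds,\qquad\psi^2(t)=2e^{-3t/2}.$$

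The discount rate $1/2$ does not dominate the growth rate $1$. Next, apply $u_*$ from the initial state $(1-\varepsilon,1)$, with small $\varepsilon>0$. Then $2-x^1\ge\varepsilon$ and $x^2\ge e^{3t/4}$, so $\sigma=1/4$ for $t\ge t_\varepsilon=\frac43\ln(2/\varepsilon)$. The payoff falls by at least

$$\frac14\int_{t_\varepsilon}^\infty e^{-t/2}(t-t_\varepsilon)\,dt=(\varepsilon/2)^{2/3}.$$

The growth condition of [6], or the convergence of gradients required in [12], [13], would make this loss $O(\varepsilon)$. Both conditions therefore fail in this problem.
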